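# Sampling Thresholds for the Debiased Spatial Whittle Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how weakly a sampling pattern may separate the parameters of a covariance model before the Debiased Spatial Whittle estimator can fail. Guillaumin, Sykulski, Olhede and Simons proved consistency when the squared distance between expected periodograms stays bounded away from zero. We show that, for a Gaussian field observed at $N$ points, this distance need only be of larger order than $(\log N)/N$. This threshold, including the logarithm, cannot be lowered in general. It follows from a finite-sample bound valid for every pattern of missing data, with versions for multivariate non-Gaussian fields and for long memory. We also remove the size of the bounding grid from the convergence rate, and extend asymptotic normality from full grids to patterns of arbitrary geometry. Finally, when each of $n$ grid points is retained with probability $p$, we show that correlation parameters are estimated at the optimal rate as soon as $np^2\to\infty$. Below this threshold no estimator is consistent for Gaussian data.

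## 1. Introduction

Gridded spatial data are seldom complete. Cloud hides pixels, ships survey along narrow tracks, and a sensor network may occupy a tiny fraction of a map. The Debiased Spatial Whittle likelihood of Guillaumin, Sykulski, Olhede and Simons (2022), henceforth GSOS, fits a parametric covariance model to such data using Fast Fourier Transforms. It compares the periodogram with its exact expectation under the sampling pattern, extending constructions for time series (Guillaumin et al., 2017; Sykulski et al., 2019). In this paper we ask how poor the pattern can be before the estimator fails.

The theory of GSOS rests on *significant correlation contribution* (SCC), which keeps the expected periodograms of distinct parameter values a fixed distance apart. Suppose there are $N$ observations in a bounding grid of $|\mathbf n|$ points. For spectral densities bounded above and below, GSOS prove consistency under SCC. For non-Gaussian fields they also need $N^2/|\mathbf n|\to\infty$, and their rate is $|\mathbf n|^{1/2}/N$. Their multivariate result is for Gaussian fields, and their central limit theorems are for full grids.

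Later work has supplied variance calculations, Bayesian calibration and numerical evidence of normality under irregular sampling (Simons et al., 2025; Goodwin et al., 2025; Walbert et al., 2026). To our knowledge it has not weakened these hypotheses. Related limit theorems cover time series with missing values (Dunsmuir and Robinson, 1981), Whittle estimation on subsets of the lattice (Deb et al., 2017), and spatial-domain estimators (Bachoc, 2014; Keshavarz et al., 2016; Bachoc et al., 2020). As far as we know, all of these concern designs whose information grows in proportion to the sample size.

We leave the estimator unchanged and improve its theory in three ways.

- **Consistency without SCC.** Theorem 1 bounds the error for every sampling pattern. For Gaussian fields it lowers the required separation from a constant to any order larger than $(\log N)/N$, and Proposition 1 shows that this is sharp. Theorem 2 removes the upper bound on the spectral density.
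- **Rates and normality for any geometry.** Under the sampling conditions of GSOS, Theorem 3 gives the rate $N^{-1/2}$ and asymptotic normality for multivariate non-Gaussian fields with missing data. It also allows the separation to decay polynomially.
- **The exact threshold for sparse sampling.** Theorem 4 gives the optimal rate when close pairs of observations are rare but evenly shared among lags. For random thinning with probability $p$, SCC requires $p$ to stay away from zero. The true requirement is $|\mathbf n|p^2\to\infty$.

Our tools have well-known origins. Comparing the variance of a contrast with its mean is standard in minimum-contrast estimation (Birgé and Massart, 1993). We bound cumulants by applying Hölder-type inequalities to graphs, as in Finner (1992) and Avram et al. (2010), and our normality criterion is of the type given by de Jong (1987) for independent variables. An effective sample size $np^2$ also appears in covariance estimation from independent vectors with missing entries (Lounici, 2014).

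Section 2 fixes notation and Section 3 recalls the estimator. Section 4 introduces our measures of the quality of a sampling pattern. Section 5 contains the results, and Section 6 discusses their limits. The longer proofs are collected in the Supplementary Material.

## 2. Notation and assumptions

Let $X_s\in\mathbb R^m$, $s\in\mathbb Z^d$, be a centred homogeneous random field whose covariance belongs to the family
$$
c_\gamma(u)=\mathrm E_\gamma(X_{s+u}X_s^T)=\int f_\gamma(\omega)e^{i\omega\cdot u}\,d\mu(\omega),\qquad \gamma\in\Theta\subset\mathbb R^q .
$$
Here $\mu$ is the uniform probability measure on $[0,2\pi)^d$. The true parameter is $\theta$.

Component $j$ is observed through a deterministic modulation $g_s^{(j)}\in[0,1]$. The modulation vanishes at missing points, and outside a rectangular grid with sides $n_1,\dots,n_d$ and $|\mathbf n|$ points. Put
$$
N_j=\sum_s (g^{(j)}_s)^2>0,\qquad N=\min_jN_j,\qquad G_s=\operatorname{diag}\big(g_s^{(j)}N_j^{-1/2}\big).
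$$
For a scalar field without tapering, $N$ is the number of observations. We write $\mathbf X$ for the vector of observed scalar values, $\Sigma_\gamma$ for its covariance matrix, and $\Sigma=\Sigma_\theta$.

The frequency grid $\Omega$ is either $\Omega^{(1)}$ or $\Omega^{(2)}$, where
$$
\Omega^{(h)}=\prod_{j=1}^d\{2\pi l/(hn_j):0\le l<hn_j\}.
$$
GSOS use the second for their theory. The average over $\Omega$ is denoted by $\langle\cdot\rangle$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a matrix function $w$ on $\Omega$ we set $\|w\|_\infty=\max_\omega\|w(\omega)\|$ and $\|w\|_2^2=\langle\|w\|_F^2\rangle$.

Limits are taken along a sequence of sampling patterns indexed by $k$, which we usually suppress. Positive constants $c,C$ may change from line to line. In finite-sample statements they depend on the model, the law of $X$ and the order of the moment considered, but never on the grid or the modulation.

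A sequence of random vectors is *asymptotically normal* if it is tight and all its weak limit points are centred, possibly degenerate, Gaussian laws. It has *asymptotic covariance* $\Gamma_k$ if it converges in law to $\mathcal N(0,\Gamma)$ along every subsequence on which $\Gamma_k\to\Gamma$.

## 3. Methodology

### 3.1. Estimation procedure

Let $J(\omega)=\sum_sG_sX_se^{-i\omega\cdot s}$. The periodogram is $I=JJ^*$, and its expectation is $\bar I_\gamma=\mathrm E_\gamma I$. Write $w_\gamma=\bar I_\gamma^{-1}$. Up to constants that do not affect minimisation, the Debiased Spatial Whittle likelihood is
$$
\ell(\gamma)=\big\langle\log\det\bar I_\gamma+\operatorname{tr}(w_\gamma I)\big\rangle. \tag{1}
$$
The estimator $\hat\theta$ is any measurable minimiser of $\ell$ over $\Theta$.

### 3.2. Representations of the periodogram

With $D(\omega)=\sum_sG_se^{-i\omega\cdot s}$, we have
$$
\bar I_\gamma(\omega)=\int D(\omega-\omega')f_\gamma(\omega')D(\omega-\omega')^*\,d\mu(\omega'),\qquad \int DD^*d\mu=\mathrm{Id}. \tag{2}
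$$

**Lemma 1 (Transfer of spectral bounds).** *If $b\,\mathrm{Id}\le f_\gamma\le B\,\mathrm{Id}$, the same bounds hold for $\bar I_\gamma$ and $\Sigma_\gamma$, and each bound transfers separately. Both $\|\bar I_\gamma-\bar I_{\gamma'}\|_\infty$ and $\|\Sigma_\gamma-\Sigma_{\gamma'}\|$ are at most $\sup_\omega\|f_\gamma(\omega)-f_{\gamma'}(\omega)\|$.*

*Proof.* The maps $f\mapsto\bar I$ and $f\mapsto\Sigma$ are linear, preserve the order of Hermitian matrices, and send the identity to the identity. ∎

For a Hermitian matrix function $w$ on $\Omega$, define
$$
Z(w)=\big\langle\operatorname{tr}\{w(I-\bar I_\theta)\}\big\rangle .
$$

**Lemma 2 (Linear functionals as quadratic forms).** *There is a real symmetric matrix $A(w)$ such that $\langle\operatorname{tr}(wI)\rangle=\mathbf X^TA(w)\mathbf X$ and*
$$
\|A(w)\|\le \|w\|_\infty/N,\qquad \|A(w)\|_F^2\le\|w\|_2^2/N. \tag{3}
$$

*Proof.* Let $\Phi$ have blocks $|\Omega|^{-1/2}e^{-i\omega\cdot s}\mathrm{Id}$, with columns restricted to the observed values. It is an isometry. Let $G$ be the diagonal matrix formed from the $G_s$, and put $W=\Phi^*\operatorname{diag}(w)\Phi$. Then $A(w)=\operatorname{Re}(GWG)$. Since $\|G\|^2\le1/N$, the first bound follows. Also
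$$
W^2\le\Phi^*\operatorname{diag}(w^2)\Phi, \tag{4}
$$
so that
$$
\|GWG\|_F^2\le N^{-1}\operatorname{tr}(GW^2G)\le N^{-1}\sum_s\operatorname{tr}(G_s^2\langle w^2\rangle)=\|w\|_2^2/N.\qquad∎
$$

The bounding grid does not appear in (3). Moreover, the second bound involves $\|w\|_2$, so the noise in a likelihood difference shrinks together with the signal. This is what will allow us to dispense with SCC.

## 4. Properties of sampling patterns

### 4.1. Definitions

**Definition 1 (Separation).** Set
$$
S(\gamma)=\|\bar I_\gamma-\bar I_\theta\|_2^2,\qquad 
\underline S(\delta)=\inf_{|\gamma-\theta|\ge\delta}S(\gamma),\qquad 
\lambda=\inf_{\gamma\ne\theta}\frac{S(\gamma)}{|\gamma-\theta|^2}.
$$

For a scalar field let $a(u)=\sum_sg_sg_{s+u}$, which counts the pairs at lag $u$, and let $c_g(u)=a(u)/N$. Then $\bar I_\gamma(\omega)=\sum_uc_g(u)c_\gamma(u)e^{-i\omega\cdot u}$. On $\Omega^{(2)}$, Parseval's identity gives
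$$
S(\gamma)=\sum_uc_g(u)^2\{c_\gamma(u)-c_\theta(u)\}^2 .
$$
This is the quantity $S_k(\gamma,\theta)$ of GSOS, and the same identification holds for multivariate fields. On $\Omega^{(2)}$ we also have, whenever $a(u)>0$,
$$
Z\{\cos(\omega\cdot u)\}=T(u)/N,\qquad T(u)=\sum_sg_sg_{s+u}\{X_sX_{s+u}-c_\theta(u)\}. \tag{5}
$$

For spectral densities bounded above and below, SCC at the true parameter says that $N\to\infty$ and $\liminf_kS(\gamma)>0$ for every $\gamma\ne\theta$. *Highly significant correlation contribution* (HSCC) adds two requirements. The first two derivatives of $\bar I_\gamma$ must be uniformly bounded, and the directional derivatives must satisfy $\|\partial_v\bar I_\theta\|_2\ge c|v|$ for large $k$.

SCC measures pair counts against the number of observations. For sparse patterns it is more useful to measure them against each other. Consider a scalar model $c_\gamma=\tau r_\beta$, where $r_\beta(0)=1$, $\gamma=(\tau,\beta)$ and $\theta=(\tau_0,\beta_0)$. Let $e(u)$ bound $|r_\beta(u)|$ and the norms of its first two derivatives, uniformly in $\beta$.

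**Definition 2 (Relative SCC).** A sequence of patterns has *relative SCC at level* $M=M_k>0$ if $\alpha(u)=a(u)/M$ satisfies, for all large $k$ and all $\beta$,
$$
\sum_{u\ne0}\alpha(u)^2e(u)\le C,\qquad 
\sum_{u\ne0}\alpha(u)^2\{r_\beta(u)-r_{\beta_0}(u)\}^2\ge c|\beta-\beta_0|^2. \tag{6}
$$

Thus $M$ is the order of the number of close pairs. It may be arbitrarily small compared with $N$.

### 4.2. Examples

*A diagonal track.* Observe the points $(j,j)$, $1\le j\le N$, under an isotropic exponential covariance. SCC holds, but $|\mathbf n|=N^2$, so the non-Gaussian rate of GSOS does not tend to zero. Theorem 3 gives the rate $N^{-1/2}$.

*Two tracks of unequal length.* Observe a long horizontal track and an adjacent one of length $h$, under a separable exponential covariance. The covariances at lags $(0,0)$, $(1,0)$ and $(0,1)$ determine the parameters, and $\lambda$ is of order $(h/N)^2$. SCC requires $h$ to be of order $N$. For Gaussian data, Theorem 1 requires only $h^2/(N\log N)\to\infty$.

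*Randomly missing data.* Retain each site with probability $p\to0$. Parameter values with equal variances then have separation of order $p^2$, so SCC fails. Relative SCC holds at level $|\mathbf n|p^2$ whenever this number diverges, as we show in proving Corollary 2.

## 5. Theory

Our basic assumption is the consistency assumption of GSOS with SCC removed.

**Assumption 1 (Consistency assumptions).**

- (1a) $\Theta$ is compact.
- (1b) $f_\gamma(\omega)\ge b\,\mathrm{Id}$ for all $\gamma,\omega$, where $b>0$.
- (1c) $f_\gamma(\omega)\le B\,\mathrm{Id}$ and $\|f_\gamma(\omega)-f_{\gamma'}(\omega)\|\le B|\gamma-\gamma'|$ for all $\gamma,\gamma',\omega$.
- (1d) The fourth-order cumulants of $X$ exist, are translation invariant, and are absolutely summable over their three lags.

Some conclusions need higher moments. The next assumption holds trivially for Gaussian fields. It is weaker than the weighted summability that GSOS impose for non-Gaussian asymptotic normality.

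**Assumption 2 (Higher-order cumulants).** For every $L\ge3$, the cumulants of order $L$ exist, are translation invariant, and are absolutely summable over their $L-1$ lags.

**Theorem 1 (Consistency).** *Let Assumption 1 hold. For every grid, every modulation and every $\varepsilon\in(0,1]$,*
$$
\mathrm P\{S(\hat\theta)\ge\varepsilon\}\le C\varepsilon^{-q}\,\Psi(N\varepsilon), \tag{7}
$$
*with $\Psi(x)=1/x$. Under Assumption 2 one may take $\Psi(x)=x^{-l}$ for any positive integer $l$. For a Gaussian field one may take $\Psi(x)=e^{-cx}$.*

*Consequently $\hat\theta\to\theta$ in probability if $N\to\infty$ and, for every $\delta>0$, one of the following holds:*

- *(i) $N^{1/(q+1)}\underline S(\delta)\to\infty$;*
- *(ii) Assumption 2 holds and $N^{1-\eta}\underline S(\delta)\to\infty$ for some $\eta\in(0,1)$;*
- *(iii) the field is Gaussian and $N\underline S(\delta)/\log N\to\infty$.*

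By Lemma 1 the functions $S^{1/2}$ are Lipschitz, uniformly in $k$. Compactness then shows that SCC implies $\liminf_k\underline S(\delta)>0$. Case (i) therefore contains the consistency theorem of GSOS. It does so without a condition on $|\mathbf n|$, and it covers fields that are both multivariate and non-Gaussian.

The threshold in case (iii) is exact.

**Proposition 1 (Sharpness of the threshold).** *There are a scalar Gaussian model on $\mathbb Z^2$ satisfying Assumption 1, with $\Theta=[0,1]$ and $\theta=1$, and a sequence of patterns with $N\to\infty$, such that on $\Omega^{(2)}$*
$$
S(\gamma)\ge c\,(\gamma-\theta)^2\,\frac{\log N}{N}\quad\text{for all }\gamma,\qquad\text{and yet}\qquad \mathrm P(\hat\theta<1/2)\to1 .
$$
*A consistent estimator exists for these patterns.*

We can also drop the upper bound on the spectral density.

**Theorem 2 (Extension to long memory).** *Let $X$ be scalar and Gaussian, let $g_s\in\{0,1\}$, and let $\Omega=\Omega^{(2)}$. Assume (1a) and (1b). In place of (1c), assume that for some $\xi\in(1,2]$*
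$$
\|f_\gamma\|_{L^\xi(\mu)}\le B,\qquad \sup_u|c_\gamma(u)-c_{\gamma'}(u)|\le B|\gamma-\gamma'|.
$$
*Put $\zeta=1-1/\xi$. For every pattern with $N\ge2$, with probability at least $1-C/N$,*
$$
\max_u c_g(u)\,|c_{\hat\theta}(u)-c_\theta(u)|\le C(N^{-\zeta}\log N)^\zeta .
$$
*Hence $\hat\theta$ is consistent if $N\to\infty$ and $\liminf_k\max_uc_g(u)|c_\gamma(u)-c_\theta(u)|>0$ for all $\gamma\neq\theta$.*

An example is $f(\omega)=\tau\{\sum_j\sin^2(\omega_j/2)\}^{-\beta}$, with $(\tau,\beta)$ in a compact subset of $(0,\infty)\times[0,d/2)$. Its covariances need not be square summable.

### 5.1. Distributional properties of the periodogram

The following auxiliary bound lets us use Lemma 2 for non-Gaussian fields.

**Proposition 2 (Cumulants of quadratic forms).** *Let Assumption 1 hold, and let $Q=\mathbf X^TA\mathbf X$ with $A$ real and symmetric. Then $\operatorname{var}Q\le C\|A\|_F^2$. Under Assumption 2, for every $L\ge3$,*
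$$
|\operatorname{cum}_L(Q)|\le C_L\|A\|_F^{L-1}\|A\| .
$$
*In that case, if $\|A_k\|_F$ is bounded and $\|A_k\|\to0$, then $Q_k-\mathrm EQ_k$ is asymptotically normal with asymptotic variance $\operatorname{var}Q_k$.*

**Corollary 1 (Tails of linear functionals).** *Under Assumption 1, for $x>0$,*
$$
\mathrm P\{|Z(w)|\ge x\}\le C\left(\frac{\|w\|_2^2}{Nx^2}\right)^{l} \tag{8}
$$
*with $l=1$, and with any positive integer $l$ under Assumption 2. For a Gaussian field,*
$$
\mathrm P\{|Z(w)|\ge x\}\le2\exp\left\{-cN\min\left(\frac{x^2}{\|w\|_2^2},\frac{x}{\|w\|_\infty}\right)\right\}. \tag{9}
$$

*Proof.* Expressing moments through cumulants gives $\mathrm E(Q-\mathrm EQ)^{2l}\le C\|A\|_F^{2l}$. Lemma 2 and Markov's inequality yield (8).

For (9) we use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). If $Y$ is a standard normal vector and $A'$ is symmetric, then
$$
\mathrm P\{|Y^TA'Y-\operatorname{tr}A'|\ge x\}\le2\exp\{-c\min(x^2/\|A'\|_F^2,\;x/\|A'\|)\}. \tag{10}
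$$
Apply this to $A'=\Sigma^{1/2}A(w)\Sigma^{1/2}$, using $\|\Sigma\|\le B$ and (3). ∎

### 5.2. A lemma required for Theorem 1

Let $\phi(x)=x-1-\log x=\int_1^x(t-1)t^{-1}dt$. The integral shows that
$$
\phi(x)\ge\frac{(x-1)^2}{2\max(1,x)} . \tag{11}
$$
Define $K(\gamma)=\langle\sum_j\phi(x_j)\rangle$, where the $x_j(\omega)$ are the eigenvalues of $w_\gamma^{1/2}\bar I_\theta w_\gamma^{1/2}$. From (1),
$$
\ell(\gamma)-\ell(\theta)=K(\gamma)+Z(w_\gamma-w_\theta). \tag{12}
$$

**Lemma 3 (Signal and noise).** *Under Assumption 1, with $c_0=b/(2B^3)$,*
$$
K(\gamma)\ge c_0S(\gamma),\qquad \|w_\gamma-w_\theta\|_2^2\le b^{-4}S(\gamma),\qquad\|w_\gamma-w_\theta\|_\infty\le b^{-1}.
$$
*On the event $\mathcal E=\{|Z(\mathrm{Id})|\le1\}$, we have $|Z(w)|\le C\|w\|_\infty$ for all $w$, and $\ell$ is Lipschitz with a constant $C_0$ that does not depend on the pattern.*

*Proof.* By Lemma 1, $x_j\le B/b$ and
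$$
\sum_j(x_j-1)^2=\|w_\gamma^{1/2}(\bar I_\theta-\bar I_\gamma)w_\gamma^{1/2}\|_F^2\ge B^{-2}\|\bar I_\theta-\bar I_\gamma\|_F^2 .
$$
With (11), this gives the first bound. The next two follow from $w_\gamma-w_\theta=w_\gamma(\bar I_\theta-\bar I_\gamma)w_\theta$ and $0\le w_\gamma\le b^{-1}\mathrm{Id}$.

On $\mathcal E$ we have $\langle\operatorname{tr}I\rangle\le mB+1$. The remaining claims follow because $I\ge0$, and because $w_\gamma$ and $\log\det\bar I_\gamma$ are uniformly Lipschitz. ∎

### 5.3. Convergence rate and asymptotic normality

**Assumption 3 (Local smoothness).** $\Theta$ contains a ball $\mathcal U$ centred at $\theta$ on which $\gamma\mapsto\bar I_\gamma(\omega)$ has a Lipschitz gradient, uniformly in $\omega$ and $k$.

Define $V=\operatorname{var}\{\nabla\ell(\theta)\}$ and
$$
H_{ij}=\big\langle\operatorname{tr}(w_\theta\,\partial_i\bar I_\theta\,w_\theta\,\partial_j\bar I_\theta)\big\rangle .
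$$
Note that $H\ge B^{-2}\lambda\,\mathrm{Id}$, and that $H$ and $\lambda$ are bounded above.

**Theorem 3 (Convergence rate and asymptotic normality).** *Let Assumptions 1 and 3 hold, and let $N\to\infty$. Put $\eta_0=1/2$ if Assumption 2 holds, and $\eta_0=1/(2q+2)$ otherwise. Suppose $\lambda\ge cN^{-\eta}$ with $0\le\eta<\eta_0$.*

*(a) For every $\eta'\in(\eta,\eta_0)$,*
$$
(NH)^{1/2}(\hat\theta-\theta)=-N^{1/2}H^{-1/2}\nabla\ell(\theta)+O_P(N^{\eta-\eta'}). \tag{13}
$$
*The covariance $\Gamma_k=NH^{-1/2}VH^{-1/2}$ of the leading term is bounded. In particular, $\hat\theta-\theta=O_P\{(N\lambda)^{-1/2}\}$.*

*(b) Under Assumption 2, the left side of (13) is asymptotically normal with asymptotic covariance $\Gamma_k$.*

*(c) If the field is Gaussian, $\mathbf X$ has $O(N)$ entries and $\eta<1/3$, then*
$$
(H^{-1}VH^{-1})^{-1/2}(\hat\theta-\theta)\to\mathcal N(0,\mathrm{Id})\quad\text{in law}.
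$$

Under HSCC, Taylor's formula gives $S(\gamma)^{1/2}\ge c|\gamma-\theta|-C|\gamma-\theta|^2$ near an interior $\theta$, while SCC bounds $S$ from below elsewhere. The setting of GSOS is therefore the case $\eta=0$. There the rate is $N^{-1/2}$ under fourth moments alone, and normality needs no full grid. Part (c) justifies standardising by their sandwich covariance when data are missing.

### 5.4. Sparse sampling and randomly missing data

Theorem 1 is sharp over all models and patterns. More can be said when the variance is a separate parameter and relative SCC holds.

**Assumption 4 (Variance and correlation parameters).** The field is scalar, $g_s\in\{0,1\}$ and $\Omega=\Omega^{(2)}$. The model is $c_\gamma=\tau r_\beta$ on $\Theta=[\tau_-,\tau_+]\times\mathcal B$, with $\mathcal B$ convex and $\theta$ interior. Each $r_\beta(u)$ is twice continuously differentiable in $\beta$, and $\sum_ue(u)<\infty$.

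The Matérn family, with variance, range and smoothness in compact subintervals of $(0,\infty)$, is of this form. Below, $\nabla r(u)$ denotes the gradient at $\beta_0$.

**Theorem 4 (Optimal rate under sparse sampling).** *Let Assumptions 1 and 4 hold, and let the patterns have relative SCC at level $M$.*

*(a) If $M\to\infty$, then*
$$
\big(N^{1/2}(\hat\tau-\tau_0),\;M^{1/2}(\hat\beta-\beta_0)\big)
$$
*is bounded in probability. Under Assumption 2 it is asymptotically normal. If also $M/N\to0$, then, with $F_k=\sum_{u\ne0}\alpha(u)^2\nabla r(u)\nabla r(u)^T$,*
$$
M^{1/2}(\hat\beta-\beta_0)=\frac{F_k^{-1}}{\tau_0M^{1/2}}\sum_{u\ne0}\alpha(u)\nabla r(u)T(u)+o_P(1). \tag{14}
$$

*(b) For Gaussian fields there is $c>0$ such that, for all large $k$, every estimator $\tilde\beta$ satisfies*
$$
\sup_{\beta\in\mathcal B}\mathrm P_{(\tau_0,\beta)}\big\{|\tilde\beta-\beta|\ge c\min(1,M^{-1/2})\big\}\ge1/4 .
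$$

**Corollary 2 (Randomly missing data).** *Let Assumptions 1 and 4 hold. Suppose that $r_\beta\ne r_{\beta_0}$ for $\beta\ne\beta_0$, and that $F=\sum_{u\neq0}\nabla r(u)\nabla r(u)^T$ is invertible. Let all sides of the grid diverge. Retain each site with probability $p=p_k$, independently of the other sites and of the field.*

*(a) If $|\mathbf n|p^2\to\infty$, then $\hat\theta$ is consistent and $\hat\beta-\beta_0=O_P\{(|\mathbf n|p^2)^{-1/2}\}$.*

*(b) If in addition $p\to0$ and Assumption 2 holds, then*
$$
(|\mathbf n|p^2)^{1/2}(\hat\beta-\beta_0)\to\mathcal N\Big(0,\;\frac2{\tau_0^2}\,F^{-1}\Big\{\sum_{u\ne0}\operatorname{var}(X_0X_u)\nabla r(u)\nabla r(u)^T\Big\}F^{-1}\Big)
$$
*in law.*

*(c) If the field is Gaussian and $|\mathbf n|p^2$ does not tend to infinity, then no estimator of $\beta$ is consistent throughout the interior of $\Theta$.*

## 6. Discussion

The Debiased Spatial Whittle estimator tolerates much poorer sampling than SCC suggests. For Gaussian fields, the separation that guarantees consistency has threshold $(\log N)/N$. When close pairs are evenly shared among lags and the variance is a separate parameter, the estimator attains the optimal rate however slowly the number of pairs grows. Under random thinning, any number of observations of larger order than $|\mathbf n|^{1/2}$ is enough.

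We do not claim that the fourth-moment exponent in Theorem 1, or the exponents in Theorems 2 and 3, are optimal. Theorem 4 establishes the optimal rate, but not efficiency of the limiting variance. Limit laws under long memory, spectral densities with zeros, and sampling off the grid are not treated here.

## References

Avram, F., Leonenko, N. and Sakhno, L. (2010) On a Szegő type limit theorem, the Hölder–Young–Brascamp–Lieb inequality, and the asymptotic theory of integrals and quadratic forms of stationary fields. *ESAIM Probab. Statist.*, **14**, 210–255.

Bachoc, F. (2014) Asymptotic analysis of the role of spatial sampling for covariance parameter estimation of Gaussian processes. *J. Multivar. Anal.*, **125**, 1–35.

Bachoc, F., Betancourt, J., Furrer, R. and Klein, T. (2020) Asymptotic properties of the maximum likelihood and cross validation estimators for transformed Gaussian processes. *Electron. J. Statist.*, **14**, 1962–2008.

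Birgé, L. and Massart, P. (1993) Rates of convergence for minimum contrast estimators. *Probab. Theory Relat. Fields*, **97**, 113–150.

Boucheron, S., Lugosi, G. and Massart, P. (2013) *Concentration Inequalities*. Oxford University Press.

Brillinger, D. R. (2001) *Time Series: Data Analysis and Theory*. SIAM.

Deb, S., Pourahmadi, M. and Wu, W. B. (2017) An asymptotic theory for spectral analysis of random fields. *Electron. J. Statist.*, **11**, 4297–4322.

de Jong, P. (1987) A central limit theorem for generalized quadratic forms. *Probab. Theory Relat. Fields*, **75**, 261–277.

Dunsmuir, W. and Robinson, P. M. (1981) Parametric estimators for stationary time series with missing observations. *Adv. Appl. Probab.*, **13**, 129–146.

Finner, H. (1992) A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, **20**, 1893–1901.

Goodwin, T., Guillaumin, A., Quiroz, M., Villani, M. and Kohn, R. (2025) Calibrated Bayesian inference for random fields on large irregular domains using the debiased spatial Whittle likelihood. arXiv:2505.23330.

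Guillaumin, A. P., Sykulski, A. M., Olhede, S. C., Early, J. J. and Lilly, J. M. (2017) Analysis of non-stationary modulated time series with applications to oceanographic surface flow measurements. *J. Time Ser. Anal.*, **38**, 668–710.

Guillaumin, A. P., Sykulski, A. M., Olhede, S. C. and Simons, F. J. (2022) The Debiased Spatial Whittle likelihood. *J. R. Statist. Soc. B*, **84**, 1526–1557. arXiv:1907.02447.

Keshavarz, H., Scott, C. and Nguyen, X. (2016) On the consistency of inversion-free parameter estimation for Gaussian random fields. *J. Multivar. Anal.*, **150**, 245–266.

Lounici, K. (2014) High-dimensional covariance matrix estimation with missing observations. *Bernoulli*, **20**, 1029–1058.

Rudelson, M. and Vershynin, R. (2013) Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, **18**, no. 82.

Simons, F. J., Walbert, O. L., Guillaumin, A. P., Eggers, G. L., Lewis, K. W. and Olhede, S. C. (2025) Maximum-likelihood estimation of the Matérn covariance structure of isotropic spatial random fields on finite, sampled grids. arXiv:2509.06223.

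Sykulski, A. M., Olhede, S. C., Guillaumin, A. P., Lilly, J. M. and Early, J. J. (2019) The debiased Whittle likelihood. *Biometrika*, **106**, 251–266.

Walbert, O. L., Simons, F. J., Guillaumin, A. P. and Olhede, S. C. (2026) Irregularly and incompletely sampled random fields in the Earth sciences: analysis and synthesis of parameterized covariance models. arXiv:2604.02179.

---

## Supplementary Material: proofs of propositions and theorems

### Proof of Theorem 1

Let $\mathcal G$ be a maximal subset of $\{\gamma:S(\gamma)\ge\varepsilon\}$ whose points are at least $c_0\varepsilon/(2C_0)$ apart. Since $\Theta$ is bounded, $|\mathcal G|\le C\varepsilon^{-q}$.

Suppose that $\mathcal E$ occurs and $S(\hat\theta)\ge\varepsilon$. Some $\gamma\in\mathcal G$ lies within $c_0\varepsilon/(2C_0)$ of $\hat\theta$. Since $\ell(\hat\theta)\le\ell(\theta)$, Lemma 3 gives
$$
\ell(\gamma)-\ell(\theta)\le c_0\varepsilon/2\le c_0S(\gamma)/2 .
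$$
By (12) and $K\ge c_0S$, it follows that $|Z(w_\gamma-w_\theta)|\ge c_0S(\gamma)/2$.

For fixed $\gamma\in\mathcal G$, Corollary 1 and Lemma 3 bound the probability of this event by $C\Psi\{NS(\gamma)\}\le C\Psi(N\varepsilon)$. They also give $\mathrm P(\mathcal E^c)\le C\Psi(N)\le C\Psi(N\varepsilon)$. A union bound proves (7).

Finally, $|\hat\theta-\theta|\ge\delta$ implies $S(\hat\theta)\ge\varepsilon$ for $\varepsilon=\min\{1,\underline S(\delta)\}$. For large $k$ the right side of (7) is at most $C/(N\varepsilon^{q+1})$ in case (i), $CN^{q-l\eta}$ in case (ii), and $CN^qe^{-cN\varepsilon}$ in case (iii). Each tends to zero, on choosing $l>q/\eta$ in case (ii). ∎

### Proof of Proposition 1

*The model.* Let $\chi:\mathbb R\to[0,1]$ be smooth and supported in $(-1/4,1/4)$, with $\chi(0)=1$. Put $\chi_j(\gamma)=\chi\{j^2(\gamma-1/j)\}$. For $j\ge3$ these functions have disjoint supports in $(0,1/2)$. Define
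$$
f_\gamma(\omega)=1+\tfrac14(1-\gamma)\cos3\omega_2+\sum_{j\ge3}j^{-2}\chi_j(\gamma)\cos(j\omega_1+\omega_2).
$$
Then $1/2\le f_\gamma\le3/2$, and $f_\gamma$ has a uniformly bounded derivative in $\gamma$. At $\theta=1$ the field is standard white noise.

*The pattern.* Let $\kappa>0$ be a constant to be chosen, and put $\varepsilon=(n^{-1}\log n)^{1/2}$ and $h=\lceil\kappa n\varepsilon\rceil$. Observe the sites
$$
\big(\{1,\dots,n\}\times\{0,1\}\big)\cup\big(\{1,\dots,h\}\times\{3\}\big).
$$
Then $N=2n+h$, $a(0,3)=h$ and $a(j,1)=(n-j)_+$ for $j\ge0$. Hence
$$
S(\gamma)\ge\tfrac1{32}(1-\gamma)^2(h/N)^2\ge c(1-\gamma)^2(\log N)/N .
$$
Since $h\to\infty$, Proposition 2 shows that the empirical covariance at lag $(0,3)$ estimates $(1-\gamma)/8$ consistently for every $\gamma$.

*The likelihood on $[1/2,1]$.* Here $\bar I_\gamma=1+x\cos3\omega_2$, with $0\le x\le\kappa\varepsilon$ for large $n$. By (12) and $K\ge0$,
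$$
\inf_{\gamma\ge1/2}\{\ell(\gamma)-\ell(1)\}\ge-\sum_{i\ge1}(\kappa\varepsilon)^i\,|Z(\cos^i3\omega_2)| .
$$
By Lemma 2 and Proposition 2, the sum has expectation $O(\varepsilon n^{-1/2})$. It is therefore $o_P(\varepsilon^2)$.

*A large empirical covariance.* Let $j_0=\lceil(\kappa\varepsilon)^{-1/2}\rceil$, and let $j$ range over $[j_0,2j_0]$. Given row $0$, the variables
$$
T(j,1)=\sum_{t=j+1}^nX_{(t-j,0)}X_{(t,1)}
$$
are jointly Gaussian and centred. Their conditional covariances have means $(n-j)\mathbf 1_{j=j'}$ and variances at most $2n$. There are $O(j_0^2)=o(n)$ of them. By Chebyshev's inequality, with probability tending to one they all lie within $n/10$ of $n\mathbf 1_{j=j'}$.

We use two facts about a centred Gaussian vector $(Y_1,\dots,Y_R)$; see Boucheron et al. (2013, Theorems 5.8 and 13.4). First, $\operatorname{var}(\max_j Y_j)\le\max_j\operatorname{var}Y_j$. Second, by Sudakov's inequality, if $\mathrm E(Y_i-Y_j)^2\ge\sigma^2$ for all $i\ne j$, then $\mathrm E\max_j Y_j\ge c\sigma(\log R)^{1/2}$ with $c$ absolute.

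Since $\log j_0\sim\frac14\log n$, these facts give an absolute constant $c_1>0$, independent of $\kappa$, such that
$$
\mathrm P\{\max_jT(j,1)\ge c_1n\varepsilon\}\to1 .
$$

*The likelihood at $1/j$.* For large $n$ we have $\kappa\varepsilon/5\le j^{-2}\le\kappa\varepsilon$. The function
$$
R_j=\bar I_{1/j}-1=\frac{(1-1/j)h}{4N}\cos3\omega_2+\frac{n-j}{j^2N}\cos(j\omega_1+\omega_2)
$$
has average zero and satisfies $\|R_j\|_\infty\le\kappa\varepsilon$. For $|x|\le1/2$ we have $\log(1+x)\le x$ and $(1+x)^{-1}\le1-x+2x^2$. Therefore
$$
\ell(1/j)-\ell(1)\le-\langle R_jI\rangle+2\kappa^2\varepsilon^2\langle I\rangle .
$$
Here $\langle I\rangle\to1$ in probability. By (5), the first term of $R_j$ contributes $O_P(\varepsilon h^{1/2}/n)=o_P(\varepsilon^2)$ to $\langle R_jI\rangle$, uniformly in $j$. At the index maximising $T(j,1)$, the second term contributes at least $c_1\kappa\varepsilon^2/45$ with probability tending to one.

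Choose $\kappa=c_1/135$. Then
$$
\min_j\ell(1/j)-\ell(1)\le\{-\kappa^2+o_P(1)\}\varepsilon^2 .
$$
Comparison with the bound on $[1/2,1]$ shows that $\mathrm P(\hat\theta<1/2)\to1$. ∎

### Proof of Theorem 2

For a unit vector $v$ on the observed sites, the function $|\sum_sv_se^{i\omega\cdot s}|^2$ has integral one and is at most $N$. Hölder's inequality then gives $\|\Sigma\|\le BN^{1-\zeta}$.

Fix $\gamma$, and put $w=w_\gamma-w_\theta$ and $x=\bar I_\theta/\bar I_\gamma$. Both expected periodograms are at least $b$, so $\bar I_\theta\ge b\max(1,x)$. By (11),
$$
w^2\bar I_\theta=(x-1)^2/\bar I_\theta\le2\phi(x)/b .
$$
Since $w$ is real and even, the matrix $W$ of Lemma 2 is real, and $A(w)=W/N$. The matrix $A'=\Sigma^{1/2}A(w)\Sigma^{1/2}$ satisfies $\|A'\|\le CN^{-\zeta}$. By (4),
$$
\|A'\|_F^2\le N^{-2}\|\Sigma\|\operatorname{tr}(W^2\Sigma)\le BN^{-\zeta}\langle w^2\bar I_\theta\rangle\le CN^{-\zeta}K(\gamma).
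$$
Inequality (10) now gives
$$
\mathrm P\{|Z(w)|\ge K(\gamma)/2\}\le2\exp\{-cN^\zeta K(\gamma)\}. \tag{15}
$$

Since $\sum_uc_g(u)=N$, we have $\|\bar I_\gamma-\bar I_{\gamma'}\|_\infty\le BN|\gamma-\gamma'|$. By Markov's inequality, $\langle I\rangle\le N$ outside an event of probability at most $B/N$. When $\langle I\rangle\le N$, the function $\ell$ is $CN^2$-Lipschitz.

Let $\varepsilon=C_1N^{-\zeta}\log N$ with $C_1\ge1$. Take a net inside $\{K\ge\varepsilon\}$ of mesh $\varepsilon/(2CN^2)$, with $O(N^{3q})$ points. If $\langle I\rangle\le N$ and $K(\hat\theta)\ge\varepsilon$, then, as in the proof of Theorem 1, the event in (15) occurs at some net point. For $C_1$ large, we conclude that $K(\hat\theta)<\varepsilon$ with probability at least $1-C/N$.

It remains to convert this into a bound on covariances. Put $y=\max(\bar I_\theta,\bar I_\gamma)$ and $z=|\bar I_\theta-\bar I_\gamma|/y$. Then $z\le1$, and $z^2\le2\phi(x)$ by (11). Since $\langle|D(\cdot-\omega')|^2\rangle=1$ for every $\omega'$, Jensen's inequality in (2) gives $\langle\bar I_\gamma^\xi\rangle\le B^\xi$. Fourier inversion on $\Omega^{(2)}$ and Hölder's inequality, with $1/\zeta\ge2$, yield
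$$
c_g(u)|c_\gamma(u)-c_\theta(u)|\le\langle yz\rangle\le\langle y^\xi\rangle^{1/\xi}\langle z^{1/\zeta}\rangle^\zeta\le2B\{2K(\gamma)\}^\zeta .
$$
This proves the stated bound. The maximum over $u$ of the left side is $B$-Lipschitz in $\gamma$, so consistency follows by compactness. ∎

### Proof of Proposition 2

We use the product formula for cumulants (Brillinger, 2001, Theorem 2.3.2). Arrange the factors of $L$ products $Y_{l1}Y_{l2}$ in an $L\times2$ table. Their joint cumulant is the sum, over indecomposable partitions of the table, of the products of the cumulants of the blocks.

Represent a partition by a multigraph whose vertices are the blocks and whose edges are the rows. Indecomposability means that this graph is connected. Blocks of size one contribute nothing, since $X$ is centred. Thus $\operatorname{cum}_L(Q)$ is a finite sum of terms in which each edge carries an entry of $A$ and each vertex carries a cumulant. We bound each term.

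*All blocks have size two.* The graph is a cycle, and the term is $\operatorname{tr}\{(A\Sigma)^L\}$. Its modulus is at most $B^L\|A\|_F^2\|A\|^{L-2}$.

*Some block is larger.* Remove each vertex of degree two by summing over its two indices. A chain of $j$ edges becomes a single edge $e$, possibly a loop, carrying the matrix $A_e=A(\Sigma A)^{j-1}$. We have
$$
\|A_e\|_F\le\|A\|_F(B\|A\|)^{j-1}. \tag{16}
$$
Extend these matrices by zero to unobserved sites. In each remaining block $v$, write the sites as a base point $x_v$ plus offsets, the first offset being zero. Fix the offsets and the component labels. The cumulants are then constant, and their absolute values are summable over what was fixed. It suffices to bound, uniformly in the offsets and labels,
$$
\mathcal T=\sum_{(x_v)}\prod_e\psi_e ,
$$
where $\psi_e$ is an entry of $A_e$, viewed as a function of the base points at the ends of $e$. Its $\ell^2$ norm is at most $\|A_e\|_F$.

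Each vertex has degree at least three, so it meets at least two distinct edges. For two or more functions of one variable,
$$
\sum_x\prod_i|\psi_i(x)|\le\prod_i\|\psi_i\|_{\ell^2}. \tag{17}
$$
Sum the base points one at a time, using (17) to replace each affected factor by its $\ell^2$ norm in that variable. This gives $|\mathcal T|\le\prod_e\|A_e\|_F$.

For $L=2$ only blocks of sizes two and four occur, so the variance bound follows from Assumption 1. For $L\ge3$, (16) and $\|A\|\le\|A\|_F$ give the required bound whenever a vertex was removed. If none was removed, there are $L$ edges, each carrying $A$, and two cases remain.

1. Some vertex meets at least three distinct edges. Sum its base point last. At that stage each factor depending on it is the modulus of an entry of $A$, or the Euclidean norm of part of a row. Each is therefore at most $\|A\|$. Bound one factor in this way and apply (17) to the others. This gives $|\mathcal T|\le\|A\|\|A\|_F^{L-1}$.

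2. Every vertex meets exactly two distinct edges. At least one of the two must be a loop. Connectedness and $L\ge3$ then force the graph to consist of two loops joined by an edge. Hence $L=3$ and $\mathcal T=y^TA'z$, where $A'$ is a submatrix of $A$ and $|y|,|z|\le\|A\|_F$. The same bound follows.

If $\|A_k\|_F$ is bounded and $\|A_k\|\to0$, the variances are bounded and all higher cumulants tend to zero. The method of moments gives the last assertion. ∎

### Proof of Theorem 3

Put $t=N^{-\eta'}$ and $\Delta=\hat\theta-\theta$. Since $\eta'<\eta_0$, there is an $l$ allowed in (7) and (8) for which
$$
t^{-2q}(Nt^2)^{-l}\log N\to0 . \tag{18}
$$
By Theorem 1, $S(\hat\theta)\le t^2$ with probability tending to one. Then $|\Delta|\le t\lambda^{-1/2}\to0$, so $\hat\theta$ is interior to $\mathcal U$ and $\nabla\ell(\hat\theta)=0$.

*Uniform control of the score.* We claim that, with probability tending to one,
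$$
|Z(\nabla w_\gamma-\nabla w_\theta)|\le Ct\big(|\gamma-\theta|+N^{-1/2}\big)\qquad\text{for all }\gamma\in\mathcal U. \tag{19}
$$
The functions $\partial_iw_\gamma=-w_\gamma\,\partial_i\bar I_\gamma\,w_\gamma$ are uniformly Lipschitz on $\mathcal U$. Consider the $O(\log N)$ radii $\varrho=2^jN^{-1/2}$, $j\ge0$, needed to exhaust $\mathcal U$. For each, take a $t\varrho$-net of $\mathcal U\cap\{|\gamma-\theta|\le\varrho\}$ with at most $Ct^{-q}$ points.

By (8), the left side of (19) exceeds $t\varrho$ at a given net point with probability at most $C(Nt^2)^{-l}$. On $\mathcal E$, moving to the nearest net point changes it by at most $Ct\varrho$. A union bound and (18) prove (19).

*Part (a).* Differentiating (1) gives $\nabla\ell(\gamma)=\langle\operatorname{tr}\{\nabla w_\gamma(I-\bar I_\gamma)\}\rangle$. In particular, $\nabla\ell(\theta)=Z(\nabla w_\theta)$. Write $\bar I_\theta-\bar I_{\hat\theta}=-\partial_\Delta\bar I_\theta+R$, where $\|R\|_\infty\le C|\Delta|^2$. The score equation becomes
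$$
0=\nabla\ell(\theta)+H\Delta+E_1+E_2+E_3,
$$
with
$$
E_1=Z(\nabla w_{\hat\theta}-\nabla w_\theta),\qquad 
E_2=\big\langle\operatorname{tr}\{(\nabla w_{\hat\theta}-\nabla w_\theta)(\bar I_\theta-\bar I_{\hat\theta})\}\big\rangle,\qquad 
E_3=\big\langle\operatorname{tr}(\nabla w_\theta\,R)\big\rangle .
$$
By (19) and the Cauchy–Schwarz inequality, $|E_1|+|E_2|\le Ct(|\Delta|+N^{-1/2})$. The definition of $H$ gives
$$
\|v^TH^{-1/2}\nabla w_\theta\|_2\le |v|/b, \tag{20}
$$
so $|H^{-1/2}E_3|\le C|\Delta|^2\le Ct\lambda^{-1/2}|\Delta|$.

Put $y=(NH)^{1/2}\Delta$. Since $\|H^{-1/2}\|\le C\lambda^{-1/2}$, we have $N^{1/2}|\Delta|\le C\lambda^{-1/2}|y|$. Multiplying the score equation by $N^{1/2}H^{-1/2}$ therefore yields
$$
|y+N^{1/2}H^{-1/2}\nabla\ell(\theta)|\le C(t/\lambda)(1+|y|).
$$
By (20), Lemma 2 and Proposition 2, $\Gamma_k$ is bounded. Since $t/\lambda\le CN^{\eta-\eta'}\to0$, it follows that $y=O_P(1)$, and then (13) holds.

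*Part (b).* For fixed $v$, the variable $N^{1/2}v^TH^{-1/2}\nabla\ell(\theta)$ is a centred quadratic form. By (3) and (20), its matrix has bounded Frobenius norm and spectral norm $O\{(N\lambda)^{-1/2}\}$. Proposition 2 and the Cramér–Wold device apply.

*Part (c).* Let $A_v=A(\partial_vw_\theta)$. For a Gaussian field,
$$
v^TVv=2\operatorname{tr}\{(A_v\Sigma)^2\}\ge2b^2\|A_v\|_F^2 .
$$
Since $\mathbf X$ has $O(N)$ entries, Lemma 1 gives
$$
v^THv=-\lim_{x\to0}x^{-1}\operatorname{tr}\{A_v(\Sigma_{\theta+xv}-\Sigma)\}\le CN^{1/2}|v|\,\|A_v\|_F .
$$
Hence $Nv^TVv\ge c(v^THv)^2/|v|^2\ge c\lambda\,v^THv$, that is, $\Gamma_k\ge c\lambda\,\mathrm{Id}$.

Choose $\eta'\in(3\eta/2,1/2)$ and multiply (13) by $\Gamma_k^{-1/2}$. The remainder is $O_P(N^{3\eta/2-\eta'})=o_P(1)$. A unit linear combination of the leading term has variance one, so its matrix has Frobenius norm at most $1/b$. Its spectral norm is $O(N^{-1/2}\lambda^{-1})\to0$. By Proposition 2, $\Gamma_k^{-1/2}y\to\mathcal N(0,\mathrm{Id})$ in law. The vector in (c) is a deterministic orthogonal transformation of $\Gamma_k^{-1/2}y$, so it has the same limit. ∎

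### Proof of Theorem 4

Rescale so that $\tau_0=1$, and put $\rho=M/N$. Sums involving $\alpha$ run over $u\ne0$. By (6) and $\sum e<\infty$, the sums $\sum\alpha e$ and $\sum\alpha^{3/2}e$ are bounded. The second part of (6) gives $F_k\ge c\,\mathrm{Id}$. It also shows that $\rho$ is bounded above, because $\alpha\le1/\rho$.

*Part (a).* By passing to subsequences, we may assume that $\rho$ is bounded away from zero or that $\rho\to0$.

In the first case,
$$
S(\gamma)=(\tau-1)^2+\rho^2\sum\alpha^2(\tau r_\beta-r_{\beta_0})^2 .
$$
Thus $|\tau-1|\le S(\gamma)^{1/2}$. The triangle inequality and (6) then give $|\beta-\beta_0|\le CS(\gamma)^{1/2}$. Hence $\lambda\ge c$, and Theorem 3 applies with $\eta=0$.

From now on let $\rho\to0$.

*Step 1: uniform bounds.* Write $\bar I_\gamma=\tau(1+\rho P_\beta)$, where
$$
P_\beta(\omega)=\sum_{u\ne0}\alpha(u)r_\beta(u)e^{-i\omega\cdot u},\qquad\langle P_\beta\rangle=0 .
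$$
Set $P_0=P_{\beta_0}$ and $R_\beta=P_\beta^2/(1+\rho P_\beta)$, so that
$$
(1+\rho P_\beta)^{-1}=1-\rho P_\beta+\rho^2R_\beta .
$$

For a family of real even functions $\psi_\beta$ with Fourier coefficients $\hat\psi_\beta(u)$, let $\|\psi\|_*=\sum_u\sup_\beta|\hat\psi_\beta(u)|$. This norm is submultiplicative and dominates the supremum norm. It is bounded for $P$ and its first two derivatives. By a geometric series, it is also bounded for $R$ and $\nabla R$ when $k$ is large.

Lemma 2 and Proposition 2 give $\mathrm E|Z\{\cos(\omega\cdot u)\}|\le CN^{-1/2}$ for every $u$. Therefore
$$
\sup_\beta\{|Z(R_\beta)|+|Z(\nabla R_\beta)|\}=O_P(N^{-1/2}). \tag{21}
$$

Next, by (5),
$$
U(\beta):=\rho^{-1}Z(P_\beta)=M^{-1}\sum_{u\ne0}\alpha(u)r_\beta(u)T(u).
$$
Proposition 2 gives $\mathrm E|T(u)|\le C\{M\alpha(u)\}^{1/2}$. Hence $U$ and its first two derivatives are $O_P(M^{-1/2})$, uniformly in $\beta$.

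*Step 2: consistency.* We have
$$
\ell(\tau,\beta)=\log\tau+\langle\log(1+\rho P_\beta)\rangle+t(\beta)/\tau,\qquad t(\beta)=\langle I/(1+\rho P_\beta)\rangle .
$$
Using $\langle P_\beta-P_0\rangle=0$, we obtain the identity
$$
t(\beta)=1+Z(1)+\rho^2\left\{\left\langle\frac{(P_\beta-P_0)P_\beta}{1+\rho P_\beta}\right\rangle-U(\beta)+Z(R_\beta)\right\}. \tag{22}
$$
So $t(\beta)\to1$ uniformly in probability, and $\hat\tau=t(\hat\beta)$ with probability tending to one. Also $\langle\log(1+\rho P_\beta)\rangle=-\rho^2\langle P_\beta^2\rangle/2+O(\rho^3)$. It follows that
$$
0\ge\rho^{-2}\{\ell(\hat\tau,\hat\beta)-\ell(\hat\tau,\beta_0)\}=\tfrac12\|P_{\hat\beta}-P_0\|_2^2+o_P(1).
$$
The term $Z(1)$, which can be far larger than $\rho^2$, cancels exactly in this difference. By Parseval's identity and (6), $\Delta=\hat\beta-\beta_0$ tends to zero in probability. Equation (22) also gives
$$
\hat\tau-1=Z(1)+\rho^2O_P(|\Delta|+M^{-1/2}). \tag{23}
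$$

*Step 3: the score.* Direct differentiation, with $\langle\nabla P_\beta\rangle=0$, gives
$$
\frac{\tau}{\rho^2}\nabla_\beta\ell=-(\tau-1)\left\langle\frac{P_\beta\nabla P_\beta}{1+\rho P_\beta}\right\rangle+\left\langle\frac{(P_\beta-P_0)\nabla P_\beta}{(1+\rho P_\beta)^2}\right\rangle-\nabla U(\beta)+Z(\nabla R_\beta).
$$
This vanishes at $(\hat\tau,\hat\beta)$ with probability tending to one. We evaluate the four terms there, using $N^{-1/2}=o(M^{-1/2})$.

- By (23), the first is $o_P(|\Delta|+M^{-1/2})$.
- The second is $F_k\Delta+o_P(|\Delta|)$.
- The third is $-\nabla U(\beta_0)+o_P(M^{-1/2})$.
- By (21), the fourth is $o_P(M^{-1/2})$.

Therefore
$$
F_k\Delta=\nabla U(\beta_0)+o_P(|\Delta|+M^{-1/2}).
$$
This proves $\Delta=O_P(M^{-1/2})$ and (14). By (23), $N^{1/2}(\hat\tau-1)=N^{1/2}Z(1)+O_P(\rho^{3/2})$.

*Step 4: normality.* A linear combination $xN^{1/2}Z(1)+M^{1/2}v^T\nabla U(\beta_0)$ is a centred quadratic form. On the observed sites, its matrix has diagonal entries $xN^{-1/2}$ and off-diagonal entries $M^{-1/2}\alpha(s-s')\,v^T\nabla r(s-s')$.

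The absolute row sums are $O(M^{-1/2})$, and hence so is the spectral norm. The squared Frobenius norm is at most $x^2+|v|^2\sum\alpha^3e^2$. This is bounded, because $\sum\alpha^3e^2\le(\sum\alpha e)(\sum\alpha^2e)$. Proposition 2 completes part (a).

*Part (b).* The Kullback–Leibler divergence of $\mathcal N(0,\Sigma')$ from $\mathcal N(0,\Sigma)$ is $\frac12\sum_j\phi(x_j)$, where the $x_j$ are the eigenvalues of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$. For $\Sigma'=\Sigma_{(1,\beta)}$ these lie in $[b/B,B/b]$, where $\phi(x)\le C(x-1)^2$. The divergence is thus at most
$$
C\|\Sigma'-\Sigma\|_F^2\le C|\beta-\beta_0|^2\sum_{u\ne0}a(u)e(u)^2. \tag{24}
$$
By (6), this is at most $CM|\beta-\beta_0|^2$.

Choose $\beta\in\mathcal B$ at distance $2c\min(1,M^{-1/2})$ from $\beta_0$, with $c$ so small that the divergence is at most $1/2$. Pinsker's inequality, $\mathrm{TV}\le(\mathrm{KL}/2)^{1/2}$, bounds the total variation distance by $1/2$. The open balls of radius $c\min(1,M^{-1/2})$ around $\beta$ and $\beta_0$ are disjoint. So under at least one of the two laws, $\tilde\beta$ misses the corresponding ball with probability at least $1/4$. ∎

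### Proof of Corollary 2

*Part (a).* Put $M=|\mathbf n|p^2$. For $u\ne0$, each summand of $a(u)$ shares a site with at most two others. Hence
$$
\mathrm E\alpha(u)=\prod_j(1-|u_j|/n_j)_+,\qquad\operatorname{var}\alpha(u)\le3/M .
$$
By dominated convergence, $\mathrm E\sum e(\alpha-1)^2\to0$. Every subsequence therefore has a further subsequence along which, almost surely,
$$
\sum_{u\neq0}e(u)\{\alpha(u)-1\}^2\to0 . \tag{25}
$$
It suffices to work along such a subsequence, conditionally on the patterns. The first part of (6) then holds.

Since $F$ is invertible, some finite set $\Lambda$ of lags satisfies
$$
\sum_{u\in\Lambda}\{r_\beta(u)-r_{\beta_0}(u)\}^2\ge c|\beta-\beta_0|^2
$$
near $\beta_0$. By identifiability and compactness, adding finitely many lags makes this hold on all of $\mathcal B$. Lags with $e(u)=0$ can be discarded, and (25) gives $\alpha(u)\to1$ for the others. So the second part of (6) holds, and Theorem 4(a) applies.

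*Part (b).* By (25), $F_k\to F$. Fix $v$ and put $\psi(u)=v^T\nabla r(u)$, so that $\psi(0)=0$. In view of (14) and Step 4 above, it remains to find the limit of the conditional variance of $M^{-1/2}\sum\alpha(u)\psi(u)T(u)$.

Replacing $\alpha$ by $1$ changes the matrix of this form by one whose squared Frobenius norm is at most $C\sum\alpha(\alpha-1)^2e^2\to0$. By Proposition 2, this does not affect the limit. After the replacement the conditional variance is
$$
M^{-1}\sum_{s,t,s',t'}g_sg_tg_{s'}g_{t'}\,\psi(s-t)\psi(s'-t')\operatorname{cov}(X_sX_t,X_{s'}X_{t'}).
$$
The terms with $\{s,t\}=\{s',t'\}$ sum to
$$
2\sum_{u\ne0}\alpha(u)\psi(u)^2\operatorname{var}(X_0X_u)\;\longrightarrow\;2\sum_{u\ne0}\psi(u)^2\operatorname{var}(X_0X_u).
$$

Every other nonzero term involves at least three distinct sites, which are all retained with probability at most $p^3$. Moreover, uniformly in $s,u,u'$,
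$$
\sum_{s'}|\operatorname{cov}(X_sX_{s+u},X_{s'}X_{s'+u'})|\le2\sum_zc_\theta(z)^2+K_4<\infty,
$$
where $K_4$ is the absolute sum of the fourth-order cumulants. The expected absolute contribution of these terms is thus at most $C|\mathbf n|p^3/M=Cp\to0$.

The conditional law therefore converges in probability to the stated normal law. Averaging over the patterns proves (b).

*Part (c).* The law of the pattern does not depend on the parameter. Taking expectations in (24), the divergence between the joint laws of pattern and data is at most $C|\mathbf n|p^2|\beta-\beta_0|^2$. Along a subsequence on which $|\mathbf n|p^2$ is bounded, this is at most $1/2$ for some fixed interior $\beta\ne\beta_0$. The two-point argument of Theorem 4(b) shows that no estimator is consistent at both $\beta$ and $\beta_0$. ∎
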